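# THE WORST-CASE INNER ITERATION COST OF SPECTRAL PROJECTORS AND OTHER ANALYTIC FUNCTIONS OF A MATRIX PENCIL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of $f(A^{-1}B)b$ to accuracy $\epsilon=e^{-L}$ when the preconditioned matrices $A$ and $B$ are available only through products with vectors. The function $f$ is analytic near a known spectral set $E$, a finite union of disjoint intervals or convex sets. The pencil belongs to a Hermitian or a non-Hermitian class in which inner solves have convergence factor $q$. We show that in exact arithmetic, in the worst case over matrices of unrestricted order, the least number of products is $\max_m\log(\Delta_m/\epsilon^m)/\log(1/q)+O(L\log L)$, where $\Delta_m$ is the largest modulus of an $m\times m$ determinant of divided differences of $f$ on $E$. The lower bound covers all adaptive randomized algorithms. It is attained by a backward polynomial recurrence whose linear systems are solved by the two-phase strategy of Xue and Elman. The cost is $O(L)$ only for rational $f$. It is asymptotic to an explicit multiple of $L^2$ for the spectral projector when $E$ has two components, and for fractional powers and the logarithm on a positive interval. We also bound from below the cost of an unrestarted inexact Arnoldi decomposition with prescribed tolerances. If these are relaxed at the rate of polynomial approximation to $f$, the worst-case cost is asymptotically at least twice the optimum, whatever tuning or recycling is used.

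**Key words.** inner-outer iteration, spectral transformation, relaxation, two-phase strategy, Loewner matrix, matrix-vector complexity

**AMS subject classifications.** 65F15, 65F60, 65F10, 65Y20

## 1. Introduction

Large eigenvalue problems $Av=\lambda Bv$ are commonly treated through a shift-invert or Cayley operator, which after renaming the matrices has the form $\mathcal A=A^{-1}B$. A basic task is then to apply a function of $\mathcal A$ to a vector. The function may be a filter polynomial, the spectral projector that the filter approximates, or, in other applications, a fractional power or a logarithm. If $A$ is too large to factor, each product with $\mathcal A$ (outer iteration) requires a preconditioned iterative solve (inner iteration). An accuracy $\epsilon=e^{-L}$ then takes $O(L)$ outer steps with $O(L)$ inner iterations each. This paper determines how much of this quadratic cost is unavoidable.

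One way to lower the cost is *relaxation*. It was observed in [4, 13] that late Lanczos and Arnoldi steps tolerate larger errors than early ones. The analysis in [22], extended to implicit restarts in [12], permits tolerances that grow like the reciprocal of the outer residual. Similar rules are known for matrix functions [19, 24]. When the outer iteration converges linearly, relaxation halves the count, which remains quadratic in $L$.

A second way is to reuse earlier work, through tuned preconditioners [12] or subspace recycling [18]. Xue and Elman [26] combine these ideas with relaxation and propose a *two-phase* strategy. An approximate solution is first built from the solutions of previous systems, as in the projection technique of [11], and a correction equation is then solved. The gain depends on how nearly dependent the successive right-hand sides are. Reference [26] observes such a dependence across restart cycles but obtains no bound on its rate. These developments leave open how far any combination of such strategies can go.

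Rational approximation reduces the number of systems [14, 15]. However, a general preconditioner destroys the shift invariance of Krylov subspaces (see, e.g., [23]), and solving $O(L)$ shifted systems separately again costs $O(L^2)$. Lower bounds for all algorithms are known for a single linear system, both deterministic [17] and randomized [5, 9, 21]. They are linear in $L$. To our knowledge, it was not known whether a fixed analytic function of a well-conditioned pencil can require more than $O(L)$ products.

In this paper, we show that for the two classes of pencils defined in section 2, the least number of products in the worst case is

$$
N_f(\epsilon)=\frac{1}{\log(1/q)}\,\max_{m\ge0}\,\log\frac{\Delta_m(f)}{\epsilon^m}+O(L\log L). \tag{1.1}
$$

Here $q$ is the inner convergence factor, and $\Delta_m(f)$ is the largest modulus of an $m\times m$ Loewner determinant $\det\big(\frac{f(x_i)-f(y_j)}{x_i-y_j}\big)$ with nodes in the spectral set. The bound is attained by the two-phase strategy, provided that the outer recurrence is run *backward* with a fixed tolerance. The backward recurrence is Clenshaw's [7], and its stability under inexact products was used in [1]. Our observation is that its right-hand sides are nearly dependent, to a degree measured by $\Delta_m(f)$, and that no algorithm can save more in the worst case. We evaluate the leading term of (1.1) for spectral projectors, fractional powers, and the logarithm.

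Our second aim is to compare relaxation with this optimum. Suppose that polynomials of degree $j$ approximate $f$ with error $O(e^{-aj})$. We prove that an unrestarted Arnoldi decomposition with the prescribed tolerances $\epsilon e^{aj}$ costs asymptotically $L^2/(2a\log(1/q))$ products in the worst case, however its systems are solved. The optimum is asymptotically at most half of this. For spectral projectors the ratio of the leading terms is unbounded as the spectral gap closes.

Section 2 describes the model and collects facts about divided differences. The algorithm is analyzed in section 3, and the lower bounds are proved in section 4. Section 5 establishes (1.1) and its consequences, and section 6 concludes.

## 2. Review: The cost model and divided differences

We absorb the preconditioner $P$ into the pencil. Thus $(A,B)$ stands for $(P^{-1}A,P^{-1}B)$, or for $(P^{-1/2}AP^{-1/2},P^{-1/2}BP^{-1/2})$ in the Hermitian case. Matrices are complex, norms are Euclidean, and arithmetic is exact.

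Let $E\subset\mathbb C$ be a finite union of pairwise disjoint compact convex sets, none of which is a single point, and let $\|p\|_E=\max_E|p|$. Fix $q\in(0,1)$ and $K\ge2(1+q)/(1-q)$, and put $g=\log(1/q)$. We consider two classes of pencils.

- **Class N.** We have $\|I-A\|\le q$ and
$$\|p(\mathcal A)\|\le K\|p\|_E\quad\text{for all polynomials }p. \tag{2.1}$$
- **Class H** (for $E\subset\mathbb R$). The matrices $A$ and $B$ are Hermitian, $(1-q)^2I\preceq A\preceq(1+q)^2I$, and the eigenvalues of $\mathcal A$ lie in $E$.

For large enough $K$, condition (2.1) holds if $E$ contains the field of values of $\mathcal A$ [8]. It also holds if $E$ contains the eigenvalues and $\mathcal A$ has an eigenvector matrix with condition number at most $K$, and so it holds in class H. Up to scaling, the condition on $A$ in class H says that its condition number is at most $\kappa$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. In both classes, $l$ steps of GMRES for a system with $A$ multiply the residual norm by at most $2q^l$. By Runge's theorem, (2.1) extends to functions analytic near $E$.

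A *query* selects a vector $x$ and returns $Ax$, $Bx$, $A^*x$, and $B^*x$. All other computation is free. This includes low-rank updates of the preconditioner built from known vectors, so the model covers tuning and recycling.

Fix one of the two classes. We denote by $N_f(\epsilon)$ the least $N$ with the following property. For every matrix order there is a randomized algorithm that, for every pencil in the class and every unit vector $b$, makes at most $N$ queries and returns $x$ with $\|x-f(\mathcal A)b\|\le\epsilon$ with probability at least $2/3$.

Throughout, $L=\log(1/\epsilon)$. The letter $C$ denotes positive constants that depend only on $E$, $q$, and $K$. Constants in $O(\cdot)$ may also depend on $f$. We write $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$. Let $\mu$ be arc length on the boundary $\partial E$ in $\mathbb C$, normalized to have mass one.

**PROPOSITION 2.1.** *There is a constant $c\ge1$, depending only on $E$, such that every polynomial $p$ of degree at most $d$, $d\ge1$, satisfies*

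$$
|p[x,y]|\le cd^2\|p\|_E\quad(x,y\in E),\qquad \|p\|_E\le cd\,\|p\|_{L^2(\mu)}. \tag{2.2}
$$

*Proof.* There is an $\ell_0>0$ such that each point of $E$ is an endpoint of a segment of length $\ell_0$ in $E$. Markov's inequality on this segment gives $\|p'\|_E\le2d^2\|p\|_E/\ell_0$. If $x$ and $y$ lie in the same component, $p[x,y]$ is a mean value of $p'$. Otherwise $|x-y|$ is bounded below. This proves the first inequality. It implies that $|p|\ge\|p\|_E/2$ on a boundary arc of length proportional to $d^{-2}$, which gives the second. ∎

Let $\pi_0=1,\pi_1,\dots$ be the orthonormal polynomials of $\mu$. They satisfy

$$
z\pi_j(z)=\sum_{i=0}^{j+1}\alpha_{ij}\pi_i(z),\qquad\alpha_{j+1,j}\neq0,\qquad\|\pi_j\|_E\le c\max(j,1). \tag{2.3}
$$

For $f$ analytic near $E$, define $\Delta_0(f)=1$ and

$$
\Delta_m(f)=\max_{x_i,y_j\in E}\big|\det\big(f[x_i,y_j]\big)_{i,j=1}^m\big|,\qquad D_f(\epsilon)=\sup_{m\ge0}\,\log\frac{\Delta_m(f)}{\epsilon^m}.
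$$

The matrices in this definition are the Loewner matrices of rational interpolation [2]. Let $M_f$ be the matrix with entries

$$
(M_f)_{ij}=\iint f[x,y]\,\overline{\pi_i(x)}\;\overline{\pi_j(y)}\,d\mu(x)\,d\mu(y),\qquad i,j\ge0 .
$$

The determinant is linear in each row and column, and $\int|\pi_i|\,d\mu\le1$. Therefore

$$
\text{every }m\times m\text{ minor of }M_f\text{ has modulus at most }\Delta_m(f). \tag{2.4}
$$

If $p$ has degree at most $d$, we regard $M_p$ as a $d\times d$ matrix. Then $p[x,y]=\sum_{i,j<d}(M_p)_{ij}\pi_i(x)\pi_j(y)$, and $\Delta_m(p)=0$ for $m>d$.

By the Bernstein–Walsh theorem [25], there are $a>0$ and polynomials $p_d$ of degree at most $d$ with

$$
\|f-p_d\|_E=O(e^{-ad}). \tag{2.5}
$$

The next result allows us to replace $f$ by a polynomial. Part (a) is an elementary case of the doubling of the exponent that is familiar in rational approximation [20].

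**PROPOSITION 2.2.** *Let $f$ be analytic near $E$ and satisfy* (2.5).

(a) *We have $\limsup_{m\to\infty}m^{-2}\log\Delta_m(f)\le-a$.*

(b) *For small $\epsilon$ there is a $d$ with $L\le d=O(L)$ such that $p=p_d$ satisfies $K\|f-p\|_E\le\epsilon/2$, $|(f-p)[x,y]|\le\epsilon$ on $E\times E$, and $D_p(\epsilon)=D_f(\epsilon)+O(L\log L)$.*

*Proof.* Fix $0<a''<a'<a$. Applying (2.2) to the differences $p_{l+1}-p_l$, $l\ge d$, gives $|(f-p_d)[x,y]|=O(e^{-a'd})$ on $E\times E$. The polynomial $p_{i+j}[x,y]$ has total degree less than $i+j$, so it is orthogonal to $\pi_i(x)\pi_j(y)$. Hence $(M_f)_{ij}=O(e^{-a'(i+j)})$.

It follows that $\sum(M_f)_{ij}\pi_i(x)\pi_j(y)$ converges absolutely and uniformly on $E\times E$. Since $f[x,y]$ is a uniform limit of polynomials, the sum equals $f[x,y]$ on $\partial E\times\partial E$, and hence on $E\times E$ by the maximum principle. By multilinearity,

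$$
\det\big(f[x_k,y_l]\big)=\sum_{i_1,\dots,i_m}\ \sum_{j_1,\dots,j_m}\det\big((M_f)_{i_kj_l}\big)\prod_k\pi_{i_k}(x_k)\prod_l\pi_{j_l}(y_l).
$$

Only tuples of distinct indices contribute, and the sum of such a tuple is at least $m(m-1)/2$. Therefore

$$
\Delta_m(f)\le m!\,e^{O(m)}e^{-a''m(m-1)}\Big(\sum_{i\ge0}(i+1)e^{-(a'-a'')i}\Big)^{2m},
$$

which proves (a).

For (b), take $d$ to be a large multiple of $\lceil L\rceil$, so that the first two claims hold. The determinant of a sum of two $m\times m$ matrices is a signed sum of at most $4^m$ products of complementary minors. Hence $\Delta_m(f)/\epsilon^m\le4^mm!\,e^{D_p(\epsilon)}$, and the same holds with $f$ and $p$ exchanged. By (a) and the degree bound, both suprema are attained at indices $m=O(L)$. This gives the last claim. ∎

## 3. A backward recurrence with two-phase inner solves

The first phase of the strategy in [26] is effective when each right-hand side is close to the span of the earlier ones. Within one Arnoldi cycle the vectors multiplied by $\mathcal A$ are orthonormal, so that no such dependence can be expected. In this section we reverse the order of evaluation, which creates the dependence without any restart.

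### 3.1. The recurrence

Let $p=\sum_{i=0}^d\hat p_i\pi_i$. For real $E$, step 1 below is a three-term Clenshaw recurrence. Step 2 is the least squares form (3.11) of the first phase in [26].

**ALGORITHM 1.** Backward evaluation of $p(\mathcal A)b$.

Given a unit vector $b$ and a tolerance $\tau>0$, let $y_d=w_d=0$.

For $i=d-1,d-2,\dots,0$

1. Compute $y_i=\big(\hat p_{i+1}b+w_{i+1}-\sum_{j=i+1}^{d-1}\alpha_{i+1,j}\,y_j\big)/\alpha_{i+1,i}$.
2. (Phase I) Find $w\in\operatorname{span}\{w_j:j>i\}$ that minimizes $\|By_i-Aw\|$. Denote the minimum by $\rho_i$.
3. (Phase II) Apply GMRES to $Az=By_i-Aw$ until the residual norm is at most $\tau$. Store $w_i=w+z$ and $Aw_i$.

End For

Return $x=\hat p_0b+w_0-\sum_{j=0}^{d-1}\alpha_{0j}y_j$.

Phase I needs no product with $A$, and $Aw_i$ is a combination of products already made. The algorithm is deterministic and does not use $A^*$ or $B^*$. The following lemma describes the effect of the inner errors on the result and on the right-hand sides.

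**LEMMA 3.1.** *Let $\xi_i=w_i-\mathcal Ay_i$ and $y(z)=\sum_{j<d}\pi_j(z)y_j$. Then*

$$
x=p(\mathcal A)b+\sum_{i<d}\pi_i(\mathcal A)\xi_i,\qquad y(z)=p[z,\mathcal A]\,b+\sum_{i<d}\pi_i[z,\mathcal A]\,\xi_i. \tag{3.1}
$$

*Proof.* Put $\xi_d=0$ and $\alpha_{ij}=0$ for $i>j+1$. Step 1 states that

$$
\sum_{j<d}\alpha_{ij}y_j-\mathcal Ay_i=\hat p_ib+\xi_i\qquad(1\le i\le d).
$$

For $i=0$ the same equation holds with $x$ subtracted on the right. Multiplying by $\pi_i(z)$, summing over $i$, and using (2.3), we get

$$
(zI-\mathcal A)y(z)=p(z)b+\sum_i\pi_i(z)\xi_i-x.
$$

Every polynomial $r$ satisfies $r(z)I=(zI-\mathcal A)r[z,\mathcal A]+r(\mathcal A)$. The quotient and the constant remainder of a vector polynomial on division by $zI-\mathcal A$ are unique, and (3.1) follows. ∎

### 3.2. The inner iteration count

We do not estimate the individual residuals $\rho_i$. The total cost depends only on their product, which is controlled by a volume. The determinant inequality (3.3) used for this purpose is a standard device in sequential least squares; see, e.g., [16].

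**THEOREM 3.2.** *Let $p$ have degree at most $d$, $d\ge2$, let $\epsilon>0$, and put $\tau=(1-q)^2\epsilon/(cKd^2)$. For every pencil in class N or H, Algorithm 1 returns $x$ with $\|x-p(\mathcal A)b\|\le\epsilon$ after at most*

$$
g^{-1}D_p(\epsilon)+Cd\log d
$$

*queries.*

*Proof.* In both classes $\|A^{-1}\|\le(1-q)^{-2}$, so $\|\xi_i\|\le(1-q)^{-2}\tau$. The error bound follows from (3.1), (2.1), and (2.3).

Let $Y=[y_0,\dots,y_{d-1}]$ and $V=[\pi_0(\mathcal A)b,\dots,\pi_{d-1}(\mathcal A)b]$. We have $y_j=\int\overline{\pi_j(z)}\,y(z)\,d\mu(z)$. Moreover, $\|\pi_i[z,\mathcal A]\|\le Cd^3$ for $z\in E$, by (2.1)–(2.3). The second identity in (3.1) therefore gives

$$
\|Y-VM_p\|\le Cd^5\tau,\qquad\|V\|\le Cd^2.
$$

Let $G=[Aw_0,\dots,Aw_{d-1}]$. Then $\|G-BY\|\le\sqrt d\,\tau$, and $\|B\|\le\|A\|\|\mathcal A\|\le C$. Hence the singular values satisfy

$$
\sigma_j(G)/\tau\le Cd^5\max\{1,\sigma_j(M_p)/\epsilon\}. \tag{3.2}
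$$

Let $t_i$ be the distance from $Aw_i$ to $\operatorname{span}\{Aw_j:j>i\}$, so that $\rho_i\le t_i+\tau$. In the stacked matrix $\left[\begin{smallmatrix}G/\tau\\ I\end{smallmatrix}\right]$, the squared distance from column $i$ to the span of the columns $j>i$ is at least $1+t_i^2/\tau^2$. The product of these squared distances is the Gram determinant, and thus

$$
\prod_i\big(1+t_i^2/\tau^2\big)\le\det\big(I+G^*G/\tau^2\big). \tag{3.3}
$$

Step $i$ uses one query for $By_i$. Since $2\rho_i/\tau\le3(1+t_i^2/\tau^2)^{1/2}$, GMRES uses at most $1+g^{-1}\log\big(3(1+t_i^2/\tau^2)^{1/2}\big)$ further queries. By (3.2) and (3.3), the total is at most

$$
Cd\log d+g^{-1}\max_{0\le m\le d}\ \log\frac{\sigma_1(M_p)\cdots\sigma_m(M_p)}{\epsilon^m}.
$$

The numerator is the norm of the $m$th compound matrix of $M_p$, which has order $\binom dm\le2^d$. By (2.4), this norm is at most $2^d\Delta_m(p)$, and the bound follows. ∎

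## 4. Lower bounds for the inner iteration count

We construct pencils for which the single vector $p(\mathcal A)b$ contains the solutions of many unrelated linear systems, although each query supplies only one useful product with their common matrix. We first bound the cost of such systems. Hiding a matrix by a random unitary transformation is a standard technique [6, 9, 21]. Here we track a determinant in order to obtain the sharp constant.

### 4.1. A volume bound

For a matrix $Z$ with $r$ columns, let $\operatorname{vol}Z=\det(Z^*Z)^{1/2}$.

**LEMMA 4.1.** *Fix integers $N,N'\ge0$ and $r,s\ge1$, and numbers $\delta,\vartheta>0$. For every large $n$, let $\mathcal G\subset\mathbb C^n$ be a given subspace of dimension $s$, and let $S$ be a Haar distributed unitary matrix of order $n$. Suppose that an algorithm makes at most $N$ products with $S$ and $N'$ products with $S^*$. Suppose that it returns $Y,Z\in\mathbb C^{n\times r}$ with $\operatorname{range}Y\subset\mathcal G$ such that, with probability at least $2/3$,*

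$$
\|Z-(I-qS)^{-1}Y\|\le\delta\quad\text{and}\quad\max\{\operatorname{vol}Y,\operatorname{vol}Z\}\ge\vartheta. \tag{4.1}
$$

*Then $\vartheta\le q^{-N}(C\delta)^r$.*

*Proof.* By fixing its random choices, we may assume that the algorithm is deterministic. After $t$ products it knows $S$ on a subspace $\mathcal U_t$. Let $\Pi_t$ be the orthogonal projector onto $\mathcal U_t$, and let $S_t=S\Pi_t$. We may assume that the next product is either $w=Su$ for a unit vector $u\perp\mathcal U_t$, or $u=S^*w$ for a unit vector $w\perp S\mathcal U_t$. In both cases $S_{t+1}=S_t+wu^*$.

By induction and the invariance of Haar measure, conditionally on the history, $S$ restricts to a Haar distributed isometry from $\mathcal U_t^\perp$ onto $(S\mathcal U_t)^\perp$. Each answer is thus uniformly distributed on the unit sphere of a space of dimension $n-t$. Its projection onto any previously determined subspace of bounded dimension tends to zero in probability as $n\to\infty$. We write $o(1)$ for terms with this property.

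Let the columns of $Y_0$ be an orthonormal basis of $\mathcal G$, and define

$$
X_t=(I-qS_t)^{-1}Y_0,\qquad F_t=(I-\Pi_t)X_t.
$$

These matrices have norm at most $(1-q)^{-1}$, and $F_0=Y_0$. Since $u^*X_t=u^*F_t$, the resolvent identity gives

$$
X_{t+1}=X_t+q(I-qS_{t+1})^{-1}w\,u^*F_t.
$$

After a product with $S^*$ we have $u^*F_t=o(1)$, so $F_{t+1}=F_t+o(1)$. After a product with $S$ we have $\Pi_{t+1}w=o(1)$ and $F_t^*w=o(1)$. In that case $F_{t+1}=(I-uu^*)F_t+q\,wu^*F_t+o(1)$, and

$$
F_{t+1}^*F_{t+1}=F_t^*\big(I-(1-q^2)uu^*\big)F_t+o(1).
$$

The first term on the right is at most $F_t^*F_t$. Its determinant is $\det(F_t^*F_t)\,(1-(1-q^2)\|u'\|^2)$, where $u'$ is the projection of $u$ onto the range of $F_t$, and the last factor is at least $q^2$. Let $t$ now denote the final step, and write $F=F_t$ and $\Pi=\Pi_t$. We have shown that

$$
\|F\|\le1+o(1),\qquad\operatorname{vol}F\ge q^N-o(1). \tag{4.2}
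$$

Write $Y=Y_0T$. The matrix $S'=S(2\Pi-I)$ produces the same history and output as $S$, and it has the same conditional distribution. Put $X=(I-qS)^{-1}Y$ and $X'=(I-qS')^{-1}Y$. Then

$$
X-X'=2q(I-qS)^{-1}S(I-\Pi)X',\qquad X'=X_tT+q(I-qS_t)^{-1}S'(I-\Pi)X'.
$$

The second identity gives $\|FT\|\le(1-q)^{-1}\|(I-\Pi)X'\|$. The first then gives $\|X-X'\|\ge2\|FT\|/c_q$, where $c_q=(1+q)/(q(1-q))$.

If $\|FT\|>c_q\delta$, then (4.1) cannot hold for both $S$ and $S'$, so its conditional probability is at most $1/2$. Hence (4.1) and $\|FT\|\le c_q\delta$ hold together with probability at least $1/6$. By (4.2), $F$ has full column rank with probability tending to one, and then $T=F^+(FT)$.

Put $s_j=\max\{1,\sigma_j(F^+)\}$, with $s_j=1$ for $j>s$. On the event just described,

$$
\sigma_j(Y)\le c_q\delta s_j,\qquad\sigma_j(Z)\le(1-q)^{-1}\sigma_j(Y)+\delta\le C\delta s_j.
$$

By (4.2), $\prod_js_j\le q^{-N}+o(1)$. Letting $n\to\infty$ proves the lemma. ∎

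### 4.2. Functions of the pencil

The lower bound that corresponds to Theorem 3.2 is as follows.

**THEOREM 4.2.** *Let $p$ have degree at most $d$, $d\ge2$, and let $\|p\|_E\le1$. In class N and in class H, for all $\epsilon>0$ and $1\le m\le d$,*

$$
g\,N_p(\epsilon)\ge\log\frac{\Delta_m(p)}{\epsilon^{m-1}}-Cm\log d.
$$

*Proof.* Write $\Delta=\Delta_m(p)$. We may assume that $\Delta>0$, and that $m\ge2$ because $\Delta_1(p)\le cd^2$.

*Choice of nodes.* The function $\Phi(x,y)=\det(p[x_i,y_j])$ is a polynomial of degree less than $d$ in each of its $2m$ variables. By (2.2), it is Lipschitz on $E$ in each variable, with constant $cd^2\Delta$. With $\ell_0$ as in the proof of Proposition 2.1, put

$$
\eta=\min\{\ell_0,1/(8c)\}\,d^{-3},\qquad\beta=\eta/(8d).
$$

Start from nodes that maximize $|\Phi|$. Each is an endpoint of a segment of length $\eta$ in $E$. Move each $x_i$ to the midpoint of its segment. Move each $y_j$ to a point of its segment at distance at least $\beta$ from both ends and at least $2\beta$ from all the $x_i$. This is possible because $(4m+2)\beta<\eta$.

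The new nodes satisfy $|\Phi(x,y)|\ge3\Delta/4$. If $E$ is real, they lie at distance at least $\beta$ from $\mathbb R\setminus E$.

*A family of small matrices.* Let $J=\operatorname{diag}(x_1,\dots,x_m)$ and $e=m^{-1/2}(1,\dots,1)^T$. Put $\theta=0$ in class N and $\theta=1$ in class H, and define

$$
T_j=\begin{bmatrix}y_j&\theta\beta e^*\\ \beta e&J\end{bmatrix},\qquad1\le j\le m.
$$

In class H, $T_j$ is Hermitian. Its eigenvalues are within $\beta$ of the nodes and hence lie in $E$. In class N, the off-diagonal block of $r(T_j)$ is $\beta\,r[J,y_j]e$ for any polynomial $r$. Since $|x_i-y_j|\ge2\beta$, it follows that $\|r(T_j)\|\le2\|r\|_E$.

The $(1,1)$ entry of $T_j^l$ is $\int z^l\,d\nu_j(z)$ for a probability measure $\nu_j$ on $E$. In class N this is the point mass at $y_j$. In class H it is the spectral measure of the first coordinate vector, and $\int(z-y_j)^2d\nu_j=\beta^2$. In both cases $\int|z-y_j|\,d\nu_j\le\beta$.

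By induction on $l$, the last $m$ entries of the first column of $T_j^l$ form the vector $\beta\sum_{k<l}\big(\int z^kd\nu_j\big)J^{l-1-k}e$. The corresponding entries of $p(T_j)$ are therefore

$$
\beta m^{-1/2}W_{ij},\qquad\text{where}\quad W_{ij}=\int p[x_i,z]\,d\nu_j(z). \tag{4.3}
$$

By multilinearity, $\det W=\int\Phi(x,z)\,d\nu_1(z_1)\cdots d\nu_m(z_m)$. This differs from $\Phi(x,y)$ by at most $mcd^2\beta\Delta\le\Delta/4$. Together with (2.2), this gives

$$
|\det W|\ge\Delta/2,\qquad\|W\|\le cd^3. \tag{4.4}
$$

*The pencil.* For large $n$, let $\Lambda=\operatorname{diag}(y_1,\dots,y_m,y_m,\dots,y_m)$ have order $n$. Let $v\in\mathbb C^n$ be $e$ padded with zeros. Let $S$ be unitary with $Sv=v$, and Haar distributed on $v^\perp$. Put

$$
R=I-qS,\qquad\Theta=(S-qI)R^{-1}=q^{-1}\big((1-q^2)R^{-1}-I\big). \tag{4.5}
$$

The matrix $\Theta$ is unitary. Define

$$
\mathbf T=\begin{bmatrix}\Lambda&\theta\beta\,e^*\otimes\Theta^*\\ \beta\,e\otimes\Theta&J\otimes I\end{bmatrix},\qquad\mathbf R=\begin{bmatrix}R&0\\0&I\end{bmatrix},\qquad b=\begin{bmatrix}v\\0\end{bmatrix}.
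$$

Take $(A,B)=(\mathbf R,\mathbf T\mathbf R)$ in class N and $(A,B)=(\mathbf R^*\mathbf R,\mathbf R^*\mathbf T\mathbf R)$ in class H. In both cases $\mathcal A=\mathbf R^{-1}\mathbf T\mathbf R$.

A similarity with the unitary matrix $\operatorname{diag}(I,I\otimes\Theta)$ removes $\Theta$ from $\mathbf T$. After a permutation, what remains is a direct sum of copies of $T_1,\dots,T_m$. The singular values of $\mathbf R$ lie in $[1-q,1+q]$. Since $K\ge2(1+q)/(1-q)$, the pencil belongs to its class.

Because $\Theta R=S-qI$, no inverse occurs in $A$ or $B$. A query can thus be answered with one product with $S$, applied to the first block of the query vector, and a bounded number of products with $S^*$.

*Reduction to Lemma 4.1.* We have $\mathbf Rb=(1-q)b$. Let $\widetilde Y\in\mathbb C^{n\times m}$ be $W^T$ padded with zero rows. By (4.3), the last $m$ blocks of $p(\mathcal A)b$ are the columns of

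$$
(1-q)\beta m^{-1}\,\Theta\widetilde Y.
$$

The matrix $\widetilde Y$ is known. By (4.5), an $\epsilon$-approximation to $p(\mathcal A)b$ therefore yields $R^{-1}\widetilde Y$ with error at most $\delta=Cd^5\epsilon$.

The projector $Q=I-vv^*$ commutes with $R$. Let $Y$ be the product of $Q\widetilde Y$ with its $m-1$ leading right singular vectors. We then also obtain $R^{-1}Y$ with error at most $\delta$. By interlacing, $\sigma_j(Q\widetilde Y)\ge\sigma_{j+1}(W)$, so (4.4) gives $\operatorname{vol}Y\ge\Delta/(2cd^3)$. Lemma 4.1, applied in $v^\perp$, shows that

$$
\Delta/(2cd^3)\le q^{-N_p(\epsilon)}(Cd^5\epsilon)^{m-1}.
$$

Taking logarithms completes the argument. ∎

### 4.3. Inexact Arnoldi decompositions

An inexact Arnoldi decomposition with tolerances $\delta_1,\dots,\delta_m$ consists of a matrix $U_{m+1}=[u_1,\dots,u_{m+1}]$ with orthonormal columns and $u_1=b$, and an $(m+1)\times m$ upper Hessenberg matrix $\overline H_m$, such that

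$$
\mathcal AU_m+\Xi_m=U_{m+1}\overline H_m, \tag{4.6}
$$

where column $j$ of $\Xi_m$ has norm at most $\delta_j$. If all $\delta_j\le1$, solving each system from a zero initial guess produces (4.6) with $g^{-1}\sum_j\log(1/\delta_j)+O(m)$ queries. The next theorem shows that reusing earlier work saves little in the worst case.

**THEOREM 4.3.** *There is a $c_1>0$, depending only on $E$, $q$, and $K$, with the following property. Let $m\ge2$ and $0<\delta_j\le c_1m^{-8}$. Suppose that an algorithm makes at most $N$ queries and returns a decomposition* (4.6) *with probability at least $2/3$, for every pencil of order greater than $m$ in class N, or in class H, and every unit vector $b$. Then*

$$
gN\ge\sum_{j=1}^m\log(1/\delta_j)-Cm\log m.
$$

*Proof.* By Carathéodory's theorem, some finitely supported probability measure on $E$ has the same moments $\int z^i\bar z^j$, $0\le i,j\le m$, as $\mu$. Let $\Lambda$ be the diagonal matrix of its nodes, padded to order $n$ with a fixed $z_0\in E$. Let $v$ contain the square roots of its weights, padded with zeros. Then $\|r(\Lambda)v\|=\|r\|_{L^2(\mu)}$ whenever $\deg r\le m$.

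With $S$, $R$, and $Q$ defined from $v$ as above, take $b=v$, and $(A,B)=(R,\Lambda R)$ or $(R^*R,R^*\Lambda R)$ according to the class. Then $\mathcal A=R^{-1}\Lambda R$, and each query needs one product with $S$ and a bounded number with $S^*$.

We first show that (4.6) implies

$$
\prod_{j=1}^m|h_{j+1,j}|\ge C^{-m}. \tag{4.7}
$$

Let $\widetilde{\mathcal A}=\mathcal A+\Xi_mU_m^*$. Let $\widetilde K$ be the maximum of $\|r(\widetilde{\mathcal A})\|/\|r\|_E$ over nonzero $r$ of degree at most $m$. For such $r$,

$$
r(\widetilde{\mathcal A})-r(\mathcal A)=\sum_{i,j<m}(M_r)_{ij}\,\pi_i(\widetilde{\mathcal A})\,\Xi_mU_m^*\,\pi_j(\mathcal A),
$$

as can be checked on monomials. By (2.1)–(2.3), the norm of this sum is at most

$$
C\widetilde Km^6\|\Xi_m\|\,\|r\|_E\le Cc_1\widetilde Km^{-1}\|r\|_E.
$$

For small $c_1$, it follows that $\widetilde K\le2K$.

Let $\chi$ be the monic characteristic polynomial of the leading square part of $\overline H_m$. Then $\chi(\widetilde{\mathcal A})b=\big(\prod_jh_{j+1,j}\big)u_{m+1}$. On the other hand,

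$$
\|\chi(\mathcal A)b\|\ge\frac{1-q}{1+q}\|\chi\|_{L^2(\mu)}\ge\frac{\|\chi\|_E}{Cm}.
$$

For small $c_1$, replacing $\mathcal A$ by $\widetilde{\mathcal A}$ loses at most half of the last bound. Since $E$ contains a segment of length $\ell_0$, Chebyshev's theorem gives $\|\chi\|_E\ge(\ell_0/4)^m$. This proves (4.7).

Now let $\Omega=\operatorname{diag}(\delta_1,\dots,\delta_m)$, and put

$$
Y=Q(\Lambda-z_0I)RU_m\Omega^{-1},\qquad Z=Q(U_{m+1}\overline H_m-z_0U_m)\Omega^{-1}.
$$

The matrix $Y$ can be formed with $m$ further products with $S$. Its range lies in a known subspace whose dimension does not depend on $n$. By (4.6), $Z-R^{-1}Y=Q\Xi_m\Omega^{-1}$, which has norm at most $\sqrt m$.

Since $u_1=v$, the matrix $Z$ is $[u_2,\dots,u_{m+1}]$ times a triangular matrix with diagonal entries $h_{j+1,j}/\delta_j$. Lemma 4.1 and (4.7) now give $C^{-m}\prod_j\delta_j^{-1}\le q^{-N-m}(C\sqrt m)^m$, which is the assertion. ∎

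## 5. The optimal count and its consequences

Combining the results of the last two sections gives the main theorem.

**THEOREM 5.1.** *Let $f$ be analytic near $E$. In class N and in class H, as $\epsilon\to0$,*

$$
N_f(\epsilon)=g^{-1}D_f(\epsilon)+O(L\log L).
$$

*Algorithm 1, applied to a polynomial of degree $O(L)$, attains this count.*

*Proof.* Multiplying $f$ and $\epsilon$ by the same positive constant changes neither $N_f$ nor $D_f$, so we may assume that $\|f\|_E\le1/2$. Take $p$ and $d$ from Proposition 2.2(b). Then $\|p\|_E\le1$, and (2.1) gives

$$
N_p(2\epsilon)\le N_f(\epsilon)\le N_p(\epsilon/2).
$$

Theorems 3.2 and 4.2 yield

$$
D_p(2\epsilon)-L-Cd\log d\le gN_f(\epsilon)\le D_p(\epsilon/2)+Cd\log d.
$$

Both values of $D_p$ differ from $D_p(\epsilon)$ by at most $d\log2$. The result follows from Proposition 2.2(b). ∎

We next identify the functions that can be applied at the cost of a bounded number of linear solves.

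**COROLLARY 5.2.** *Let $f$ be analytic near $E$. If $f$ agrees on $E$ with a rational function, then $N_f(\epsilon)=O(L)$. Otherwise $N_f(\epsilon)/L\to\infty$.*

*Proof.* A rational $f$ requires a fixed number of solves with $A$ and with matrices $zA-B$, $z\notin E$. By (2.1), a fixed polynomial expression in $A$ and $B$ approximates $(zA-B)^{-1}=(zI-\mathcal A)^{-1}A^{-1}$ well enough to halve any residual. Iterative refinement therefore costs $O(L)$ queries.

Suppose that $\Delta_m(f)=0$ for some $m$. For distinct $y_1,\dots,y_m\in E$, the functions $f[\cdot,y_j]$ are then linearly dependent on $E$. Solving the dependence relation for $f(x)$ shows that $f$ is rational.

A nonrational $f$ thus has $\Delta_m(f)>0$ for every $m$. For fixed $m$, the polynomial in the preceding proof satisfies $\Delta_m(p)\to\Delta_m(f)$ as $\epsilon\to0$. Theorem 4.2 gives $\liminf gN_f(\epsilon)/L\ge m-1$, and $m$ is arbitrary. ∎

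To evaluate $D_f$, we use a classical result. Let $E_1$ and $E_2$ be disjoint compact convex sets, neither a single point. Their complement in the extended plane is conformally equivalent to an annulus $1<|z|<e^\omega$, and we call $\omega$ the *modulus* of the pair. Bagby [3] proves that

$$
\omega=\lim_{m\to\infty}\ \binom m2^{-1}\min_{x_i\in E_1,\ s_i\in E_2}\ \sum_{i<j}\log\frac{|x_i-s_j|\,|x_j-s_i|}{|x_i-x_j|\,|s_i-s_j|}.
$$

Let $\mathcal C(x,s)=\det\big(1/(x_i-s_j)\big)$, and let $\mathcal C_m$ be the maximum of $|\mathcal C|$ on $E_1^m\times E_2^m$. By Cauchy's determinant formula, Bagby's theorem states that

$$
\log\mathcal C_m=-\tfrac12\omega m^2(1+o(1)). \tag{5.1}
$$

**THEOREM 5.3.** *The following hold in class N and, for real $E$, in class H, as $\epsilon\to0$.*

(a) *Let $E$ have two components $E_1,E_2$ with modulus $\omega$. Let $f=1$ near $E_1$ and $f=0$ near $E_2$, so that $f(\mathcal A)$ is a spectral projector. Then*

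$$
N_f(\epsilon)=(1+o(1))\frac{L^2}{\omega g}.
$$

(b) *Let $E=[\gamma,1]$, $0<\gamma<1$. Let $f(x)=x^\alpha$ with $0<|\alpha|<1$ and $\alpha$ real, or let $f(x)=\log x$. If $\omega$ is the modulus of the pair $[-\infty,0]$, $[\gamma,1]$, then*

$$
N_f(\epsilon)=(1+o(1))\frac{L^2}{4\omega g}.
$$

*Proof.* (a) The divided difference $f[x,y]$ vanishes if $x$ and $y$ lie in the same component, and equals $\pm1/(x-y)$ otherwise. Every nonzero Loewner determinant is therefore, up to sign, a product of two Cauchy determinants. Hence $\Delta_m(f)=\max_{k+l=m}\mathcal C_k\mathcal C_l$, with $\mathcal C_0=1$. By (5.1),

$$
D_f(\epsilon)=2\max_k\,(kL+\log\mathcal C_k)=(1+o(1))L^2/\omega,
$$

and Theorem 5.1 applies.

(b) With $\alpha=0$ for the logarithm, there is a constant $c_\alpha\ne0$ such that

$$
f[x,y]=c_\alpha\int_0^\infty\frac{t^\alpha\,dt}{(x+t)(y+t)}.
$$

The map $\phi(z)=1/(z-\gamma/2)$ takes $E$ and $[-\infty,0]$ to disjoint compact intervals $E_1$ and $E_2$ with the same modulus. Substituting $s=\phi(-t)$ gives

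$$
f[x,y]=c_\alpha\,\phi(x)\phi(y)\int_{E_2}\frac{w(s)\,ds}{(\phi(x)-s)(\phi(y)-s)},
$$

where $w$ is a Jacobi weight on $E_2$ with exponents $\pm\alpha$. By Andréief's identity,

$$
\big|\det\big(f[x_i,y_j]\big)\big|=\frac{e^{O(m)}}{m!}\,\Big|\int_{E_2^m}\mathcal C(\phi(x),s)\,\mathcal C(\phi(y),s)\prod_kw(s_k)\,ds_k\Big|.
$$

Hence $\Delta_m(f)\le e^{O(m)}\mathcal C_m^2$.

For the reverse bound, take $y=x$, with $\phi(x)$ the first half of a maximizer of $|\mathcal C|$. The integrand is then nonnegative. As a function of one variable $s_k$, $\mathcal C$ is a polynomial of degree less than $m$ divided by $\prod_i(\phi(x_i)-s_k)$. This denominator has logarithmic derivative $O(m)$, so it varies by a bounded factor on subintervals of length $|E_2|/m$. Markov's inequality on these subintervals gives $|\partial\mathcal C/\partial s_k|=O(m^3)\,\mathcal C_m$.

It follows that $|\mathcal C|\ge\mathcal C_m/2$ on a cube in $E_2^m$ with side proportional to $m^{-4}$. The weighted measure of this cube is at least $e^{-O(m\log m)}$. Therefore

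$$
\log\Delta_m(f)=2\log\mathcal C_m+O(m\log m)=-\omega m^2(1+o(1)).
$$

This gives $D_f(\epsilon)=(1+o(1))L^2/(4\omega)$, and Theorem 5.1 applies. ∎

We finally compare the optimum with relaxation. When the outer error decays like $e^{-aj}$, the usual rule allows the tolerance $\epsilon e^{aj}$ at step $j$.

**COROLLARY 5.4.** *Let $f$ be analytic near $E$ and satisfy* (2.5). *In either class, as $\epsilon\to0$,*

$$
N_f(\epsilon)\le(1+o(1))\frac{L^2}{4ag}.
$$

*The least worst-case number of queries that produces an inexact Arnoldi decomposition with the prescribed tolerances $\delta_j=\epsilon e^{aj}$, $1\le j\le L/a$, is $(1+o(1))L^2/(2ag)$.*

*Proof.* The first claim follows from Proposition 2.2(a) and Theorem 5.1. For the second, independent solves give the upper bound, since $\sum_{j\le L/a}(L-aj)=(1+o(1))L^2/(2a)$. For the lower bound, apply Theorem 4.3 to the first $m=\lfloor(L-9\log L)/a\rfloor$ steps. Their tolerances are at most $L^{-9}$, which is less than $c_1m^{-8}$ for large $L$. ∎

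*Remark 5.1.* Let $\mathsf K(k)$ be the complete elliptic integral of the first kind. For the projector on $E=[-1,-\gamma]\cup[\gamma,1]$, the best exponent in (2.5) is $a=\operatorname{artanh}\gamma$ [10], and

$$
\omega=2\pi\,\frac{\mathsf K(\gamma)}{\mathsf K(\sqrt{1-\gamma^2})}\sim\frac{\pi^2}{\log(4/\gamma)}\qquad(\gamma\to0).
$$

The coefficient of $L^2$ thus grows like $1/\gamma$ for relaxation, but only like $\log(1/\gamma)$ for Algorithm 1. This is the dependence on the gap known from Zolotarev approximation [14], although Algorithm 1 solves no shifted system. For the square root on $[\gamma,1]$ we have $a=2\operatorname{artanh}\sqrt\gamma$ and $\omega=\pi\mathsf K(\sqrt\gamma)/\mathsf K(\sqrt{1-\gamma})$.

Table 5.1 evaluates these formulas; it does not report experiments. The remainder $Cd\log d$ in Theorem 3.2 grows as the gap closes, so the full gain appears only at high accuracy.

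**TABLE 5.1.** *Coefficients of $L^2/g$ in the worst-case counts.*

| Function | $\gamma$ | Relaxed Arnoldi | Optimal (Algorithm 1) |
|---|---|---|---|
| Projector | $10^{-1}$ | 4.98 | 0.374 |
| Projector | $10^{-2}$ | 50.0 | 0.607 |
| Square root | $10^{-2}$ | 2.49 | 0.187 |
| Square root | $10^{-4}$ | 25.0 | 0.304 |

## 6. Conclusions

For a Hermitian and a non-Hermitian class of preconditioned pencils, we have determined the worst-case number of products needed to apply an analytic function of $A^{-1}B$ to a vector, up to an additive term $O(L\log L)$. The inner solver enters the leading term only through its convergence factor, and the function only through its Loewner determinants. For the spectral projectors, fractional powers, and logarithm of Theorem 5.3, the quadratic cost of inner-outer iteration cannot be removed. Its smallest coefficient is attained by two-phase solves in a backward recurrence, whereas an Arnoldi decomposition with the prescribed relaxed tolerances costs asymptotically at least twice as much.

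The results assume exact arithmetic, a known spectral set, and a fixed preconditioner, and Algorithm 1 stores $O(L)$ vectors. The lower bounds use matrices of large order. In particular, the bound for projectors allows invariant subspaces of large dimension, and it does not imply a quadratic cost for a fixed number of eigenpairs. The effects of rounding errors and of limited storage remain to be studied.
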